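# Submodular Reassignment from an Optimal Number of Sampled Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular reassignment problem asks for a subset of an $n$-element set that minimizes the expected distance to the minimizers of a random submodular function, called a scenario. Kakimura, Kamiyama, Kobayashi, and Okamoto solved it by a minimum cut in a network that contains every scenario. We allow an arbitrary distribution that is accessible only by sampling. For $\varepsilon,\lambda\in(0,1]$, our algorithm draws $O(\sqrt{\log n}/(\varepsilon\lambda))$ scenarios and returns a set of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\lambda n$. Given compact representations of the sampled families of minimizers, it spends $\tilde O(n^2)$ expected time per sample. Known general methods give the sample bounds $O(n/(\varepsilon\lambda))$ and $O(1/\lambda^2)$. For $n$ above and $\lambda$ below absolute constants, we prove that the worst-case number of samples needed to reach this cost with probability $2/3$ is
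$$\Theta\left(\min\left\{\frac{\sqrt{\log n}}{\varepsilon\lambda},\ \frac1{\lambda^2}\right\}\right).$$
When $\mathrm{OPT}>0$, we also obtain a $(1+\varepsilon)$-approximation with probability $2/3$ from $O(n\sqrt{\log n}/(\varepsilon^2\mathrm{OPT}))$ samples, without knowing $\mathrm{OPT}$. The main tool is a sampling theorem for flows made of random matchings, which we prove using von Neumann entropy.

**2012 ACM Subject Classification** Theory of computation → Mathematical optimization; Theory of computation → Sketching and sampling

**Keywords and phrases** Submodular function, Stochastic optimization, Sample complexity, Minimum cut, Sublinear-time algorithm

## 1 Introduction

We study the following problem. Let $U$ be a set of $n\ge2$ elements, and let $P$ be a probability distribution on submodular functions $f\colon2^U\to\mathbb R$. For $X\subseteq U$, put
$$d_f(X):=\min\{|X\triangle Y|\mid Y\in\arg\min f\}.$$
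The task is to
$$\underset{X\subseteq U}{\text{minimize}}\qquad F(X):=\mathbb E_{f\sim P}[d_f(X)].\tag{1}$$
We write $\mathrm{OPT}$ for the optimal value, which lies in $[0,n]$.

When $P$ is uniform on a given list $f_1,\dots,f_k$, this is the *submodular reassignment problem* of Kakimura, Kamiyama, Kobayashi, and Okamoto [13], with the objective divided by $k$. They proved that it is solvable in strongly polynomial time, and in $O(k^2n^3)$ time once each family $\arg\min f_i$ is represented by a directed graph. We remove the dependence on $k$ at the price of an arbitrarily small error, and we determine how many sampled scenarios this takes.

### 1.1 Motivation

In the application of [13], a set $X$ divides the workers in $U$ between two tasks. A scenario $f$ then determines which divisions are best, and $d_f(X)$ workers have to change tasks.

The list of scenarios can be very long. If every worker may be absent independently of the others, there are already $2^n$ scenarios, although it is easy to draw one. Faster flow algorithms do not address this difficulty. They now solve the network of [13] in $\tilde O(kn^2)$ expected time [25], and an exact algorithm has to inspect $\Omega(k)$ scenarios in the worst case, since computing a majority is a special case.

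Sampling avoids the list, but the kind of error matters. Planning ahead is most useful when few workers will have to move, that is, when $\mathrm{OPT}$ is much smaller than $n$. The error should then be small relative to $\mathrm{OPT}$.

### 1.2 Contributions

Suppose that independent samples from $P$ are available. For $\varepsilon,\lambda\in(0,1]$, we give an algorithm that draws $N=O(\sqrt{\log n}/(\varepsilon\lambda))$ scenarios and returns $X$ with
$$\mathbb E[F(X)]\le(1+\varepsilon)\,\mathrm{OPT}+\lambda n\tag{2}$$
(Theorem 4.4). It consists of minimum cut computations. Given compact representations of the sampled scenarios, it runs in $\tilde O(Nn^2)$ expected time. Throughout, $\tilde O$ hides factors polylogarithmic in $n$ and in the number of scenarios used.

If $\mathrm{OPT}>0$, we obtain a $(1+\varepsilon)$-approximation with probability $2/3$, without advance knowledge of $\mathrm{OPT}$ (Theorem 4.5). On a list of $k$ equally likely, compactly represented scenarios, the running time is then
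$$\tilde O\left(n^2\cdot\min\left\{k,\ \frac{n}{\varepsilon^2\,\mathrm{OPT}}\right\}\right).$$

The following table compares the numbers of scenarios used, omitting constant factors.

| Method | Guarantee (2) | Factor $1+\varepsilon$ |
|---|---|---|
| Exact solution of a list [13] | $k$ | $k$ |
| Stochastic subgradient method [12, 18] | $1/\lambda^2$ | $n^2/(\varepsilon\,\mathrm{OPT})^2$ |
| Sample averages [17]; small-loss regret [20] | $n/(\varepsilon\lambda)$ | $n^2/(\varepsilon^2\mathrm{OPT})$ |
| **This paper** | $\sqrt{\log n}/(\varepsilon\lambda)$ | $n\sqrt{\log n}/(\varepsilon^2\mathrm{OPT})$ |

In the last column, the ratio between the best earlier sampling bound and ours is $\min\{n,n/\mathrm{OPT}\}/\sqrt{\log n}$.

We also prove a lower bound for algorithms that access $P$ only by sampling (Theorem 5.2). For large $n$ and $\lambda\le1/5400$, the better of our algorithm and the subgradient method is optimal up to a constant factor. In particular, the factor $\sqrt{\log n}$ is necessary, even for cut functions of undirected networks.

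### 1.3 Background and Literature

The closest earlier work is [13]. We use its network and its theorem that $d_f$ is submodular. Kakimura and Schlotter [14] studied the min-max version of the problem. Faenza, Foussoul, and He [10] combined a minimum cut formulation with sample averages for two-stage stable matching.

The two earlier sampling bounds in the table come from general results. Subgradients of the Lovász extension of $d_f$ lie in $[-1,1]^U$. Hence the stochastic subgradient method [18], followed by threshold rounding as in [12], has expected error $O(n/\sqrt N)$ after $N$ samples. For the sample average approximation [17], Bernstein's inequality and a union bound over $2^n$ sets give error $O(n^2/N+n\sqrt{\mathrm{OPT}/N})$. The same bound follows from Sakaue's small-loss regret bound for online submodular minimization [20], applied to $d_f/n$; see also [21].

The multiplicative guarantees of Shmoys and Swamy [22] and of Charikar, Chekuri, and Pál [8] require a bounded ratio between second-stage and first-stage costs. Problem (1) has no first-stage cost. If all minimizers are unique, (1) is a median problem for points, where uniform sampling is well studied; see [7] and its references. The difficulty here is that a scenario may have many minimizers.

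Karger [15] showed that independent edge sampling approximately preserves flows in well-connected undirected graphs. Our network is directed, and one scenario brings many dependent arcs. We therefore use ideas from lower bounds for locally decodable codes, namely the quantum entropy argument of Kerenidis and de Wolf [16] and the complex exponentials of Briët, Dvir, Hu, and Saraf [5]. We sum entropy increments along a random walk, a device familiar from, e.g., [2], and we use stability under the replacement of one sample [4]. The algorithm repeatedly recenters and strengthens a regularizer, following an idea from stochastic convex optimization [1, 11].

## 2 Preliminaries

### 2.1 Distributive Lattices and Matchings

A *lattice* is a non-empty family $L\subseteq2^U$ closed under union and intersection. The minimizers of a submodular function form a lattice. We identify a scenario with this lattice and write $d_L$ for $d_f$. There are finitely many lattices on $U$, so $P$ is described by finitely many positive probabilities $p_L$.

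The function $d_L$ is submodular [13, Theorem 3.1]. The triangle inequality gives
$$|d_L(X)-d_L(Z)|\le|X\triangle Z|.\tag{3}$$

Let $s,t\notin U$ be two terminals. Let $A(L)$ be the set of arcs $(u,v)$ with $u\in U\cup\{s\}$, $v\in U\cup\{t\}$ and $u\ne v$ that do not leave $Y\cup\{s\}$ for any $Y\in L$. If $A(L)$ contains a path from $u$ to $v\ne u$, then it contains $(u,v)$. It does not contain $(s,t)$. Birkhoff's theorem [3] says that
$$Y\in L\iff\text{no arc of }A(L)\text{ leaves }Y\cup\{s\}.$$
We call any directed graph on $U\cup\{s,t\}$ with this property a *compact representation* of $L$. One can be computed from a value oracle in strongly polynomial time [13, Theorem 2.3 and Lemma 3.2]. Our running times exclude this step, which is needed once per sample.

A *matching* is a set $M$ of arcs on $U\cup\{s,t\}$ in which every arc has an end in $U$ and every element of $U$ is an end of at most one arc. The terminals may be used repeatedly. Let $\mathrm{out}_M(X)$ and $\mathrm{in}_M(X)$ be the numbers of arcs of $M$ that leave and enter $X\cup\{s\}$, respectively. If $M\subseteq A(L)$, then
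$$\mathrm{out}_M(X)\le d_L(X),\tag{4}$$
because for every $Y\in L$, each leaving arc has an end in $X\triangle Y$.

For $x\in\mathbb R^U$, set $x_s=x_t=0$ and define
$$g_M(x):=\sum_{(u,v)\in M}(x_u-x_v),\qquad c_M(x):=\sum_{(u,v)\in M}|x_u-x_v|.$$
Writing $\chi_X$ for the characteristic vector of $X$, we have
$$g_M(\chi_X-\chi_Z)=\bigl(\mathrm{out}_M(X)-\mathrm{in}_M(X)\bigr)-\bigl(\mathrm{out}_M(Z)-\mathrm{in}_M(Z)\bigr).\tag{5}$$

### 2.2 Minimum Cuts

For a *center* $C\subseteq U$ and numbers $0\le\theta\le\mu$, define the modular function
$$w_\theta(X):=\theta|X\setminus C|+(\mu-\theta)|C\setminus X|.$$
It satisfies $w_{\theta+h}(X)=w_\theta(X)+h(|X|-|C|)$.

We minimize $F+w_\theta$ using the network of [13, Section 4], with terminal arcs added for $w_\theta$. Its vertices are $s$, $t$, a copy $u^*$ of each $u\in U$, and a copy $u_L$ of each $u\in U$ for every scenario $L$. Its arcs are as follows.

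- For each $L$, there is a copy of $A(L)$ on $\{u_L\mid u\in U\}\cup\{s,t\}$, with infinite capacities.
- For each $L$ and $u$, the arcs $(u^*,u_L)$ and $(u_L,u^*)$ have capacity $p_L$.
- For $u\in C$, the arc $(s,u^*)$ has capacity $\mu-\theta$. For $u\notin C$, the arc $(u^*,t)$ has capacity $\theta$.

The $s,t$-cuts of finite capacity correspond to choices of $X\subseteq U$ and $Y_L\in L$, and the capacity is $\sum_Lp_L|X\triangle Y_L|+w_\theta(X)$. Thus the maximum flow value is $\min(F+w_\theta)$, and a minimum cut gives a minimizer. In computations, any compact representation can replace $A(L)$.

A minimum cut in a network $(V,A)$ can be found in $O(|V||A|)$ time [19]. For polynomially bounded integer capacities, randomized algorithms need almost-linear time [9], and a recent preprint gives near-linear expected time [25, Corollary 5.1]. Our $\tilde O$ bounds use [25]. Using [9] instead turns the hidden polylogarithmic factors into subpolynomial ones.

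### 2.3 Entropy of Matrices

A *density matrix* is a positive semidefinite Hermitian matrix $Q$ of trace one. Its von Neumann entropy is $\mathcal S(Q):=-\operatorname{tr}(Q\log Q)$. This is invariant under unitary conjugation and lies in $[0,\ln\nu]$ for matrices of order $\nu$. The Gibbs variational principle (see [6]) gives
$$\operatorname{tr}(QH)+\mathcal S(Q)\le\ln\operatorname{tr}e^H\tag{6}$$
for every Hermitian $H$.

We also use a consequence of Lieb's concavity theorem [24, Lemma 3.4]. Independent random Hermitian matrices $H_0,\dots,H_N$ satisfy
$$\mathbb E\operatorname{tr}\exp\Bigl(\sum_iH_i\Bigr)\le\operatorname{tr}\exp\Bigl(\sum_i\log\mathbb E e^{H_i}\Bigr).\tag{7}$$

## 3 Sampling of Matchings

In Section 4, a maximum flow will be written as the expectation of a random matching. A sample of such matchings need not conserve flow. This section shows that the sampled arcs can absorb the imbalance, apart from a remainder whose bound does not grow with the sample size.

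### 3.1 An Entropy Inequality

▶ **Lemma 3.1.** *Let $V$ be a set of size $\nu$. Let $M_1,\dots,M_N$ be independent random sets of arcs on $V$, each consisting of pairwise disjoint arcs. Let $\psi\in\mathbb C^V$ be a function of $(M_1,\dots,M_N)$ with $|\psi_u|=1$ for all $u$. Put*
$$\varphi_{uv}:=\mathbb E[\psi_u\overline{\psi_v}],\qquad\varphi^i_{uv}:=\mathbb E[\psi_u\overline{\psi_v}\mid M_i].$$
*Then*
$$\sum_{i=1}^N\mathbb E\sum_{(u,v)\in M_i}\frac{|\varphi^i_{uv}-\varphi_{uv}|^2}{1-|\varphi_{uv}|^2}\le2\nu\ln\nu.$$

If $|\varphi_{uv}|=1$, then $\psi_u\overline{\psi_v}$ is constant and the numerator vanishes. We read such a term as zero.

**Proof.** For an integer $\ell\ge0$, let $\Gamma_\ell$ be the matrix with entries $(\varphi_{uv})^\ell/\nu$, where $0^0=1$. It is a density matrix by the Schur product theorem. Fix $\ell$ and set
$$Q:=\operatorname{diag}(\psi)\,\Gamma_\ell\,\operatorname{diag}(\psi)^*.$$
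Then $\mathcal S(Q)=\mathcal S(\Gamma_\ell)$ and $\mathbb EQ=\Gamma_{\ell+1}$.

Put $z^i_{uv}:=(\varphi^i_{uv}-\varphi_{uv})(\varphi_{uv})^\ell$, so that the $(u,v)$ entry of $\mathbb E[Q\mid M_i]-\Gamma_{\ell+1}$ is $z^i_{uv}/\nu$. Define a Hermitian matrix $H_i$ by
$$(H_i)_{uv}=z^i_{uv}/2,\qquad(H_i)_{vu}=\overline{z^i_{uv}}/2\qquad\text{for }(u,v)\in M_i,$$
with all other entries zero. It depends only on $M_i$. Since the arcs of $M_i$ are disjoint and $|z^i_{uv}|\le2$, the matrix $H_i^2$ is diagonal and $\|H_i\|\le1$.

For $\tau>0$, define the deterministic matrix
$$H_0:=\log(\Gamma_{\ell+1}+\tau I)-\sum_{i=1}^N\log\mathbb Ee^{H_i}.$$
By (6), Jensen's inequality and (7),
$$\mathbb E\operatorname{tr}\Bigl(Q\sum_{i=0}^NH_i\Bigr)+\mathcal S(\Gamma_\ell)\le\ln(1+\nu\tau).$$
Letting $\tau\to0$ gives
$$\sum_{i=1}^N\Bigl(\mathbb E\operatorname{tr}(QH_i)-\operatorname{tr}\bigl(\Gamma_{\ell+1}\log\mathbb Ee^{H_i}\bigr)\Bigr)\le\mathcal S(\Gamma_{\ell+1})-\mathcal S(\Gamma_\ell).\tag{8}$$

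As $\|H_i\|\le1$, we have $\log\mathbb Ee^{H_i}\preceq\mathbb Ee^{H_i}-I\preceq\mathbb EH_i+\mathbb EH_i^2$. The diagonal entries of $\Gamma_{\ell+1}$ equal $1/\nu$. Hence the $i$-th summand in (8) is at least
$$\mathbb E\operatorname{tr}\bigl((\mathbb E[Q\mid M_i]-\Gamma_{\ell+1})H_i\bigr)-\frac1\nu\,\mathbb E\operatorname{tr}H_i^2=\Bigl(\frac1\nu-\frac1{2\nu}\Bigr)\mathbb E\sum_{(u,v)\in M_i}|z^i_{uv}|^2.$$
Therefore
$$\sum_{i=1}^N\mathbb E\sum_{(u,v)\in M_i}|\varphi^i_{uv}-\varphi_{uv}|^2\,|\varphi_{uv}|^{2\ell}\le2\nu\bigl(\mathcal S(\Gamma_{\ell+1})-\mathcal S(\Gamma_\ell)\bigr).$$
Summing over $\ell\ge0$ gives a geometric series on the left, while the right side telescopes to at most $2\nu\ln\nu$. ◀

### 3.2 Proof of the Sampling Theorem

Let $M_1,\dots,M_N$ be independent copies of a random matching $M$, and let $\rho\in(0,1]$. Put $\bar g(x):=\mathbb E[g_M(x)]$ and
$$\Psi:=\max_{x\in\mathbb R^U}\Bigl\{\sum_{i=1}^N\bigl(\bar g(x)-g_{M_i}(x)-\rho\,c_{M_i}(x)\bigr)-\tfrac12\|x\|_2^2\Bigr\}.\tag{9}$$
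We have $\Psi\ge0$, and the maximizer is unique by strong concavity. Let $\hat g$ and $\hat c$ be the averages of $g_{M_i}$ and $c_{M_i}$. Substituting $\alpha x$ in (9) shows that
$$\bar g(x)\le\hat g(x)+\rho\,\hat c(x)+\frac{\alpha\|x\|_2^2}{2N}+\frac{\Psi}{\alpha N}\qquad\text{for all }x\in\mathbb R^U,\ \alpha>0.\tag{10}$$
To bound $\Psi$, we first show that no single matching moves the maximizer far.

▶ **Lemma 3.2.** *Let $x$ be the maximizer in (9), and let $x'$ be the maximizer after one $M_i$ is replaced by another matching $M_i'$. Then $\|x-x'\|_\infty\le4$.*

**Proof.** Suppose that $a:=\max_u(x_u-x'_u)$ is positive, and let $S\subseteq U$ be the set where it is attained. For small $\tau>0$, replace $x$ by $x-\tau\chi_S$ and $x'$ by $x'+\tau\chi_S$. We examine the change in the sum of the two objectives.

The changes in the common linear terms cancel. If an arc of a common matching joins $u\in S$ and $v\notin S$, where $v$ may be a terminal, then $x_u-x_v>x'_u-x'_v$. These two numbers move toward each other by $\tau$, so the sum of their absolute values does not increase. Other common arcs are unaffected.

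The terms for $M_i$ and $M_i'$ change by at most $2\tau|S|$ each. The quadratic terms contribute a gain of $(\tau a-\tau^2)|S|$. Optimality of $x$ and $x'$ thus gives $\tau a-\tau^2-4\tau\le0$, and so $a\le4$. Exchanging $x$ and $x'$ completes the proof. ◀

▶ **Theorem 3.3.** *For every $N$ and every distribution of $M$,*
$$\mathbb E[\Psi]\le\frac{1536\,n\ln(2n)}{\rho^2}.$$

**Proof.** Let $x$ be the maximizer in (9). Add a new vertex $\tilde u$ with $x_{\tilde u}=0$ for each $u\in U$. In every arc that joins $u$ and a terminal, replace the terminal by $\tilde u$. This preserves $g_{M_i}$ and $c_{M_i}$, and each matching now consists of disjoint arcs on $2n$ vertices.

Set $R:=32/\rho$ and $\psi_u:=\exp(\mathbf i\,x_u/R)$, where $\mathbf i$ is the imaginary unit. Define $\varphi$ and $\varphi^i$ as in Lemma 3.1. For $e=(u,v)\in M_i$, put
$$\Delta_e:=x_u-x_v,\qquad a_{i,e}:=\frac1R\,\mathbb E\bigl[|\Delta_e|\bigm|M_i\bigr],\qquad b_{i,e}:=|\varphi^i_e-\varphi_e|.$$
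Since $|1-\exp(\mathbf iz)|\le|z|$ for real $z$, we have
$$|1-\varphi_e|\le a_{i,e}+b_{i,e}.\tag{11}$$
Let
$$A:=\sum_i\mathbb E\sum_{e\in M_i}a_{i,e},\qquad B:=\sum_i\mathbb E\sum_{e\in M_i}b_{i,e},\qquad\kappa:=4n\ln(2n).$$
By (11), $1-|\varphi_e|^2\le2(a_{i,e}+b_{i,e})$. Lemma 3.1 and the Cauchy–Schwarz inequality give $B^2\le2\kappa(A+B)$. Hence
$$B\le2\kappa+\sqrt{2\kappa A}.\tag{12}$$

Fix $i$. Let $x'$ be the maximizer after $M_i$ is replaced by an independent copy, and put $\Delta'_e:=x'_u-x'_v$. The vector $x'$ is distributed as $x$ and is independent of $M_i$. Consequently, $\mathbb E[\exp(\mathbf i\Delta'_e/R)\mid M_i]=\varphi_e$ and
$$\mathbb E\bigl[\bar g(x)-g_{M_i}(x)\bigr]=\mathbb E\sum_{e\in M_i}(\Delta'_e-\Delta_e).\tag{13}$$
Lemma 3.2 gives $|\Delta'_e-\Delta_e|\le8$. We use the identity
$$\Delta'_e-\Delta_e=R\Bigl(\sin\frac{\Delta'_e}R-\sin\frac{\Delta_e}R\Bigr)+\int_{\Delta_e}^{\Delta'_e}\Bigl(1-\cos\frac zR\Bigr)dz.$$

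On the interval of integration, the non-negative integrand is at most
$$\frac{2|\Delta_e|}R+1-\cos\frac{\Delta'_e}R.$$
This is immediate if $|\Delta_e|\ge R$. Otherwise the interval lies in $(-\pi R,\pi R)$, where the integrand increases with $|z|$. It is then largest at an endpoint, and $1-\cos(\Delta_e/R)\le|\Delta_e|/R$.

Taking conditional expectations and using (11), we obtain
$$\mathbb E[\Delta'_e-\Delta_e\mid M_i]\le Rb_{i,e}+8(3a_{i,e}+b_{i,e})\le2Rb_{i,e}+24a_{i,e}.$$
Also, $\rho\sum_i\mathbb E[c_{M_i}(x)]=\rho RA=32A$. Dropping the quadratic term in (9) and applying (13) and (12) gives
$$\mathbb E[\Psi]\le2RB-8A\le4R\kappa+2R\sqrt{2\kappa A}-8A\le4R\kappa+\frac{R^2\kappa}4\le\frac{384\kappa}{\rho^2}.$$
This is the stated bound. ◀

## 4 Reduction to Minimum Cuts on Samples

For independent samples $L_1,\dots,L_N$ from $P$, write $\hat F:=\frac1N\sum_id_{L_i}$. We do not need $\hat F$ to approximate $F$ on all sets. We show instead that a regularized minimizer of $\hat F$ is nearly contained in, or nearly contains, a suitable regularized minimizer of $F$.

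### 4.1 Comparison of Minimizers

Fix a center $C$ and a number $\mu\ge0$. The first lemma turns a maximum flow for $P$ into a random matching. It is used only in the analysis.

▶ **Lemma 4.1.** *Let $0\le\theta\le\mu$, and let $Z$ minimize $F+w_\theta$. There is a random pair $(L,M)$, where $L\sim P$ and $M\subseteq A(L)$ is a matching, with the following properties.*

*(i) With probability one, $\mathrm{out}_M(Z)=d_L(Z)$ and $\mathrm{in}_M(Z)=0$.*

*(ii) For every $X\subseteq U$, $\;\bar g(\chi_X-\chi_Z)+w_\theta(X)-w_\theta(Z)\ge0$.*

**Proof.** Take a maximum flow in the network of Section 2.2. Its value is $F(Z)+w_\theta(Z)$.

Fix $L$, restrict the flow to the copy of $A(L)$, and divide it by $p_L$. The net outflow of each element of $U$ then lies in $[-1,1]$. Decompose this flow into cycles and paths, each path running from a vertex with positive net outflow to one with negative net outflow. Discard the cycles, and replace each path by the arc of $A(L)$ that joins its ends.

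This preserves all net outflows. Each element of $U$ now occurs only as a tail or only as a head, with total weight at most one. After splitting the terminals into one copy per arc, we have a fractional matching in a bipartite graph. It is a convex combination of matchings, which we take as the distribution of $M$ given $L$.

For $X\subseteq U$, consider the cut consisting of $s$ and all copies of the elements of $X$. No arc between $u^*$ and $u_L$ crosses it, and the arcs representing $w_\theta$ carry at most $w_\theta(X)$ across it. Since the net flow across the cut equals the flow value,
$$\mathbb E[\mathrm{out}_M(X)-\mathrm{in}_M(X)]+w_\theta(X)\ge F(Z)+w_\theta(Z).$$
For $X=Z$, this inequality and (4) imply (i). Then (ii) follows from (5). ◀

▶ **Lemma 4.2.** *Let $h>0$, $h\le\theta\le\mu-h$ and $0<\rho\le h/(4\mu)$. Let $Z$ be a fixed minimizer of $F+w_\theta$. Let $X^+$ and $X^-$ minimize $\hat F+w_{\theta+h}$ and $\hat F+w_{\theta-h}$, respectively. Then each of $\mathbb E|X^+\setminus Z|$ and $\mathbb E|Z\setminus X^-|$ is at most*
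$$\frac{4\rho F(Z)}h+\frac{6144\,n\ln(2n)}{(\rho hN)^2}.$$

**Proof.** Extend the samples to independent copies $(L_i,M_i)$ of the pair in Lemma 4.1. Put
$$S:=X^+\setminus Z,\qquad D:=\hat F(Z\cup S)-\hat F(Z).$$
The function $G:=\hat F+w_{\theta+h}$ is submodular, so
$$G(Z\cup S)-G(Z)\le G(X^+)-G(X^+\cap Z)\le0.$$
Equivalently, $D+h|S|\le w_\theta(Z)-w_\theta(Z\cup S)$. The right side is at most $\mu|S|$. By Lemma 4.1(ii), it is also at most $\bar g(\chi_S)$. Thus
$$D\le\mu|S|,\qquad D+h|S|\le\bar g(\chi_S).\tag{14}$$

We count arcs of $M_i$ and average over $i$. Let $a$ count the arcs that leave $S$, let $b$ count those from $Z\cup\{s\}$ to $S$, and let $b'$ count the other arcs that enter $S$. By Lemma 4.1(i), no arc enters $Z\cup\{s\}$, and $b\le\hat F(Z)$. The average of $\mathrm{out}_{M_i}(Z\cup S)$ is therefore $\hat F(Z)+a-b$, and (4) gives $a-b\le D$. It follows that
$$\begin{aligned}\hat g(\chi_S)+\rho\,\hat c(\chi_S)&=(a-b-b')+\rho(a+b+b')\\&=(1+\rho)(a-b)+2\rho b-(1-\rho)b'\\&\le(1+\rho)D+2\rho\hat F(Z).\end{aligned}$$

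Apply (10) with $x=\chi_S$ and $\alpha=hN/2$. Together with (14), it yields
$$h|S|\le\rho\mu|S|+2\rho\hat F(Z)+\frac h4|S|+\frac{2\Psi}{hN^2}.$$
Since $\rho\mu\le h/4$, we get $|S|\le4\rho\hat F(Z)/h+4\Psi/(hN)^2$. The first bound now follows from $\mathbb E[\hat F(Z)]=F(Z)$ and Theorem 3.3.

For the second bound, replace $C$, $Z$, $X^-$ and all members of all lattices by their complements. This preserves distances and replaces $\theta$ by $\mu-\theta$, so the first bound applies. ◀

### 4.2 Moving the Center

We measure progress by
$$\Phi(C,\mu):=\min_{Z\subseteq U}\bigl(F(Z)+\mu|Z\triangle C|\bigr).$$
Every center satisfies $\mathrm{OPT}\le\Phi(C,\mu)\le\mathrm{OPT}+\mu n$. For $\mu\ge1$, inequality (3) gives $\Phi(C,\mu)=F(C)$. We will start with a small $\mu$ and double it repeatedly, moving the center so that $\Phi$ grows only slightly.

A *phase* takes a center $C$, a number $\mu>0$ and positive integers $m,N$. Put $h:=\mu/(4m+4)$ and $\theta_j:=\mu/4+jh$ for $j=0,\dots,2m+2$.

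1. Draw $N$ new scenarios, which define $\hat F$.
2. For each odd $j\in\{1,\dots,2m+1\}$, compute a minimizer $X_j$ of $\hat F+w_{\theta_j}$.
3. Choose an even $j\in\{2,\dots,2m\}$ that minimizes $|X_{j-1}\setminus X_{j+1}|$, and return $C':=X_{j+1}$.

▶ **Lemma 4.3.** *Let $\Phi:=\Phi(C,\mu)$. For every $0<\rho\le1/(32m)$,*
$$\mathbb E[\Phi(C',2\mu)]\le\Phi+\frac{16}m(\Phi-\mathrm{OPT})+512m^2\rho\,\Phi+\frac{2^{23}m^3n\ln(2n)}{\rho^2\mu N^2}.$$

**Proof.** The sets $X_j$ are nested, by the usual monotonicity argument [23]. Indeed, for $G:=\hat F+w_{\theta_j}$,
$$0\le G(X_j\cup X_{j+2})-G(X_j)\le G(X_{j+2})-G(X_j\cap X_{j+2})\le-2h|X_{j+2}\setminus X_j|.$$
Hence $X_1\supseteq X_3\supseteq\dots\supseteq X_{2m+1}$.

For each even $j\in\{0,\dots,2m+2\}$, fix a minimizer $Z_j$ of $F+w_{\theta_j}$. Since $\mu/4\le\theta_j\le3\mu/4$, we have $F(Z_j)+\frac\mu4|Z_j\triangle C|\le\Phi$. In particular,
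$$F(Z_j)\le\Phi,\qquad|Z_j\triangle C|\le\frac4\mu(\Phi-\mathrm{OPT}).\tag{15}$$
Define
$$\mathcal E:=\sum_{j\text{ odd}}\bigl(|X_j\setminus Z_{j-1}|+|Z_{j+1}\setminus X_j|\bigr).$$
This is a sum of at most $4m$ cardinalities, and $h\ge\mu/(8m)$. Lemma 4.2 gives
$$\mathbb E[\mathcal E]\le4m\left(\frac{32m\rho\,\Phi}\mu+\frac{6144\cdot64\,m^2n\ln(2n)}{(\rho\mu N)^2}\right).\tag{16}$$

By (15),
$$|X_1\setminus X_{2m+1}|\le\mathcal E+|Z_0\setminus Z_{2m+2}|\le\mathcal E+\frac8\mu(\Phi-\mathrm{OPT}).$$
For the index $j$ chosen in Step 3, $|X_{j-1}\setminus X_{j+1}|$ is at most $1/m$ times this quantity. Therefore
$$|Z_j\triangle C'|\le|X_{j+1}\setminus Z_j|+|Z_j\setminus X_{j-1}|+|X_{j-1}\setminus X_{j+1}|\le2\mathcal E+\frac8{\mu m}(\Phi-\mathrm{OPT}).$$
Using $Z_j$ in the definition of $\Phi(C',2\mu)$ gives
$$\Phi(C',2\mu)\le\Phi+\frac{16}m(\Phi-\mathrm{OPT})+4\mu\mathcal E.$$
The lemma follows from (16). ◀

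### 4.3 The Algorithm

Later phases have a stronger regularizer and need fewer samples. This makes the total number of samples a convergent sum.

▶ **Theorem 4.4.** *Let $\varepsilon,\lambda\in(0,1]$. There is an algorithm that, for every distribution $P$, draws $N=O(\sqrt{\log n}/(\varepsilon\lambda))$ independent scenarios and returns $X\subseteq U$ with*
$$\mathbb E[F(X)]\le(1+\varepsilon)\,\mathrm{OPT}+\lambda n.$$
*Given compact representations of the samples, it can be implemented in $O(N^2n^3)$ time, or in $\tilde O(Nn^2)$ expected time.*

**Proof.** By rounding down, assume that $\lambda$ is a power of two. For $r\ge1$, set
$$\mu_r:=2^{r-3}\lambda,\qquad m_r:=64r^2,\qquad\rho_r:=\frac{\varepsilon}{2^{12}r^2m_r^2},\qquad N_r:=\left\lceil\frac{2^{13}\,r\,m_r^{3/2}\sqrt{\ln(2n)}}{\rho_r\sqrt{\lambda\mu_r}}\right\rceil.$$
Start with $C_1:=\emptyset$. As long as $\mu_r<1$, run a phase on $(C_r,\mu_r,m_r,N_r)$ to obtain $C_{r+1}$. Return the last center.

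Let $\delta_r:=\mathbb E[\Phi(C_r,\mu_r)]-\mathrm{OPT}\ge0$, so that $\delta_1\le\lambda n/4$. Each phase uses new samples, so Lemma 4.3 applies conditionally on $C_r$. It gives
$$\delta_{r+1}\le\Bigl(1+\frac3{8r^2}\Bigr)\delta_r+\frac{\varepsilon\,\mathrm{OPT}+\lambda n}{8r^2}.$$
We have $\prod_r(1+3/(8r^2))\le e^{\pi^2/16}<2$ and $\sum_r1/(8r^2)<1/4$. Thus, for every $r$,
$$\delta_r\le2\Bigl(\frac{\lambda n}4+\frac{\varepsilon\,\mathrm{OPT}+\lambda n}4\Bigr)\le\varepsilon\,\mathrm{OPT}+\lambda n.$$
At termination $\mu_r\ge1$, and hence $\Phi(C_r,\mu_r)=F(C_r)$. This proves the guarantee.

In every executed phase, the expression rounded up in $N_r$ is at least one. Therefore
$$N_r=O\Bigl(r^{10}2^{-r/2}\,\frac{\sqrt{\log n}}{\varepsilon\lambda}\Bigr),\qquad\sum_r(m_r+1)N_r=O\Bigl(\frac{\sqrt{\log n}}{\varepsilon\lambda}\Bigr).$$
Phase $r$ computes $m_r+1$ minimum cuts in networks with $O(N_rn)$ vertices and $O(N_rn^2)$ arcs. Multiplying by $(4m_r+4)N_r/\mu_r$ makes the finite capacities polynomially bounded integers, and infinity can be replaced by their sum plus one. Both time bounds follow from Section 2.2. ◀

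To remove the additive term, we need a lower estimate of $\mathrm{OPT}$. Theorem 3.3 provides this as well.

▶ **Theorem 4.5.** *Let $\varepsilon\in(0,1]$ and suppose that $\mathrm{OPT}>0$. There is an algorithm that is not given $\mathrm{OPT}$ and, with probability at least $2/3$, stops after*
$$O\left(\frac{n\sqrt{\log n}}{\varepsilon^2\,\mathrm{OPT}}\right)$$
*samples and returns $X$ with $F(X)\le(1+\varepsilon)\mathrm{OPT}$. Given compact representations, it spends $\tilde O(n^2)$ expected time per sample.*

**Proof.** Put $\beta:=n\sqrt{\ln(2n)}$. Let $\hat F_N$ be the average over the first $N$ members of one sequence of samples. Compute $\min\hat F_N$ for $N=1,2,4,\dots$ until $\min\hat F_N\ge\beta/N$, and then set $\tau:=\beta/(10N)$.

Let $Z$ minimize $F$. By Doob's maximal inequality for the reverse martingale $\hat F_N(Z)$, we have $\sup_N\hat F_N(Z)\le10\,\mathrm{OPT}$ with probability at least $9/10$. In this case the estimate satisfies $\tau\le\mathrm{OPT}$.

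Next we bound the stopping time. Take the matchings of Lemma 4.1 for $\mu=\theta=0$. For any $X$, the vector $x:=\chi_X-\chi_Z$ satisfies $\bar g(x)\ge0$ and $\|x\|_2^2\le n$. Moreover,
$$g_M(x)=\mathrm{out}_M(X)-\mathrm{in}_M(X)-d_L(Z),\qquad c_M(x)\le\mathrm{out}_M(X)+\mathrm{in}_M(X)+d_L(Z).$$
Apply (10) with $\rho=1/2$, take the infimum over $\alpha$, and use (4). This gives
$$0\le\frac32\hat F_N(X)-\frac12\hat F_N(Z)+\frac{\sqrt{2n\Psi}}N,\qquad\text{so}\qquad\min\hat F_N\ge\frac13\hat F_N(Z)-\frac{\sqrt{n\Psi}}N.$$

Let $N$ be the first power of two above $c\beta/\mathrm{OPT}$, for a sufficiently large constant $c$. The variance of $\hat F_N(Z)$ is at most $n\,\mathrm{OPT}/N$. By Chebyshev's inequality, Markov's inequality and Theorem 3.3, with probability at least $9/10$ we have both $\hat F_N(Z)\ge\mathrm{OPT}/2$ and $\sqrt{n\Psi}/N\le\mathrm{OPT}/12$. Then $\min\hat F_N\ge\mathrm{OPT}/12\ge\beta/N$. The search has therefore stopped by this point, and $\tau=\Omega(\mathrm{OPT})$.

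Finally, run the algorithm of Theorem 4.4 on new samples, with parameters $\varepsilon/20$ and $\lambda=\varepsilon\min\{\tau,n\}/(20n)$. If $\tau\le\mathrm{OPT}$, the non-negative excess $F(X)-\mathrm{OPT}$ has expectation at most $\varepsilon\,\mathrm{OPT}/10$. It exceeds $\varepsilon\,\mathrm{OPT}$ with probability at most $1/10$. The three failure probabilities sum to less than $1/3$. ◀

For a list of $k$ equally likely scenarios, we switch to the exact network of [13] whenever the next step would bring the number of samples above $k$. This gives the time bound in Section 1.2 and also covers $\mathrm{OPT}=0$.

## 5 Hardness of Using Fewer Samples

Let $N^*(n,\varepsilon,\lambda)$ be the least $N$ for which some randomized algorithm, given $N$ samples from an arbitrary $P$, returns with probability at least $2/3$ a set $X$ satisfying
$$F(X)\le(1+\varepsilon)\,\mathrm{OPT}+\lambda n.\tag{17}$$
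The running time is unrestricted. We construct instances in which every good solution reveals most coordinates of a hidden sign vector.

### 5.1 The Scenarios

Let $K\ge1$ be an integer, put $H:=\lceil10\sqrt K\rceil+2$, and assume that $(2H+1)2^K\le n$. Place in $U$ as many disjoint copies as possible of
$$\{-H,\dots,H\}\times\{-1,1\}^K.$$
The remaining elements are unconstrained in every scenario. Let $W$ be $2^K$ times the number of copies. Then
$$n\le2(2H+1)W\le54\sqrt K\,W.\tag{18}$$

An element $(h,v)$ is a *top* element if $h=H$, and a *bottom* element if $h=-H$. Write $v^{(i)}$ for $v$ with its $i$-th coordinate negated. For $i\in\{1,\dots,K\}$ and $b\in\{-1,1\}$, the *links of type $(i,b)$* are the pairs
$$\{(h,v),(h+1,v^{(i)})\}\qquad\text{with }v_i=b,\ -H\le h<H,$$
taken in every copy. Links of one type are pairwise disjoint. The links of types $(i,1)$ and $(i,-1)$ together form $W$ disjoint paths from bottom to top.

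Let $L_{i,b}$ consist of the sets that contain all top elements, contain no bottom element, and split no link of type $(i,b)$. This non-empty family describes the minimum cuts of an undirected network, whose edges are these links, the edges from $s$ to the top elements, and the edges from the bottom elements to $t$. Write $d_{i,b}$ for its distance function.

▶ **Lemma 5.1.** *Every $X\subseteq U$ satisfies $d_{i,1}(X)+d_{i,-1}(X)\ge W$ for all $i$. For every $\sigma\in\{-1,1\}^K$, there is a set $Z$ such that, for all $i$,*
$$d_{i,1}(Z)+d_{i,-1}(Z)=W,\qquad d_{i,\sigma_i}(Z)\le W/400.$$

**Proof.** Let $Y\in L_{i,1}$ and $Y'\in L_{i,-1}$. If both agreed with $X$ on one of the $W$ paths, then $X$ would split no link of that path and yet contain exactly one of its ends. This is impossible. Hence $|X\triangle Y|+|X\triangle Y'|\ge W$.

For the second claim, let $\zeta(v)$ be the point of $[-H+1,H-1]$ nearest to $\langle\sigma,v\rangle/2$. In every copy, take
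$$Z:=\{(h,v)\mid h+\zeta(v)>0\}.$$
This set contains all top elements and no bottom element. Since $|\zeta(v)-\zeta(v^{(i)})|\le1$, the value $h+\zeta(v)$ is non-decreasing along each path. Thus $Z$ splits exactly one link per path. A split link is repaired by adding or removing one end that is neither a top nor a bottom element. This proves the equality.

Consider the path starting at $(-H,v)$. If $|\langle\sigma,v\rangle|\le2(H-2)$, then neither $\zeta(v)$ nor $\zeta(v^{(i)})$ is truncated. The value $h+\zeta$ is then the same at both ends of each link of type $(i,\sigma_i)$ on the path, so none of these links is split. By Chebyshev's inequality, the other paths form a fraction at most $K/(4(H-2)^2)\le1/400$. ◀

### 5.2 The Lower Bound

▶ **Theorem 5.2.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $0<\varepsilon\le1$ and $0<\lambda\le1/5400$,*
$$N^*(n,\varepsilon,\lambda)=\Theta\left(\min\left\{\frac{\sqrt{\log n}}{\varepsilon\lambda},\ \frac1{\lambda^2}\right\}\right).$$
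*The lower bound holds even if all scenarios are cut functions of undirected $s,t$-networks.*

**Proof.** For the upper bound, use Theorem 4.4 with parameters $\varepsilon/3$ and $\lambda/3$, or use the subgradient method of Section 1.3. Then apply Markov's inequality to $F(X)-\mathrm{OPT}$.

For the lower bound, set
$$\gamma:=\min\{1,\max\{100\varepsilon,5400\lambda\}\},\qquad K:=\left\lfloor\min\Bigl\{\tfrac12\log_2n,\ \Bigl(\frac\gamma{5400\lambda}\Bigr)^2\Bigr\}\right\rfloor.$$
For $n\ge n_0$, we have $K\ge1$, and the construction of Section 5.1 fits in $U$. Put $p:=100\lambda n/(\gamma W)$. By (18),
$$p\le5400\lambda\sqrt K/\gamma\le1.\tag{19}$$

For $\sigma\in\{-1,1\}^K$, let $P_\sigma$ choose $L_{i,b}$ with probability $p(1+\gamma b\sigma_i)/(2K)$, and the lattice $2^U$ with probability $1-p$. Its objective is
$$F(X)=\frac pK\sum_{i=1}^K\left(\frac{1-\gamma}2\bigl(d_{i,1}(X)+d_{i,-1}(X)\bigr)+\gamma\,d_{i,\sigma_i}(X)\right).$$

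Given $X$, estimate $\sigma_i$ by a sign $b$ that minimizes $d_{i,b}(X)$. Let $\eta$ be the fraction of wrong estimates. By Lemma 5.1, a wrong estimate implies $d_{i,\sigma_i}(X)\ge W/2$, and
$$F(X)\ge pW\Bigl(\frac{1-\gamma}2+\frac{\gamma\eta}2\Bigr),\qquad\mathrm{OPT}\le pW\Bigl(\frac{1-\gamma}2+\frac\gamma{400}\Bigr).\tag{20}$$
Our parameters satisfy $\varepsilon(1-\gamma)\le\gamma/100$ and $\lambda n=pW\gamma/100$. Thus (17) implies
$$\frac{\gamma\eta}2\le\frac{\varepsilon(1-\gamma)}2+\frac{(1+\varepsilon)\gamma}{400}+\frac\gamma{100}\le\frac\gamma{50}.$$
An algorithm that achieves (17) with probability $2/3$ therefore has $\mathbb E[\eta]\le1/3+1/25<3/8$ for every $\sigma$.

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\sum_L\sqrt{P_\sigma(L)P_{\sigma'}(L)}=1-\frac pK\bigl(1-\sqrt{1-\gamma^2}\bigr)\ge1-\frac{p\gamma^2}K.$$
The total variation distance between the $N$-fold products is consequently at most
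$$\sqrt{1-(1-p\gamma^2/K)^{2N}}\le\sqrt{2Np\gamma^2/K}.$$
For uniformly random $\sigma$, each estimate is thus wrong with probability at least $\frac12\bigl(1-\sqrt{2Np\gamma^2/K}\bigr)$. Comparing with $3/8$ and using (19), we obtain
$$N\ge\frac K{32p\gamma^2}=\Omega\Bigl(\frac{\sqrt K}{\gamma\lambda}\Bigr)=\Omega\left(\min\left\{\frac{\sqrt{\log n}}{\gamma\lambda},\ \frac1{\lambda^2}\right\}\right).$$
Since $\gamma=O(\max\{\varepsilon,\lambda\})$, the theorem follows. ◀

The same instances apply to purely multiplicative approximation. Let $n\ge n_0$, $\varepsilon\le1/200$ and $0<\tau\le n/(216\sqrt{\ln n})$, and take $\lambda=4\varepsilon\tau/n$. Then $\gamma=100\varepsilon\le1/2$ and $pW=4\tau$, so (20) gives $\tau\le\mathrm{OPT}\le2\tau$. A $(1+\varepsilon)$-approximation satisfies (17), and hence needs $\Omega(n\sqrt{\log n}/(\varepsilon^2\tau))$ samples on this family. The sample bound of Theorem 4.5 is therefore optimal in this range.

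## 6 Concluding Remarks

Theorem 4.4 also yields exact solutions when the optimum is separated from the other values. If every non-optimal set costs at least $\mathrm{OPT}+\Delta$, then the output is optimal with probability at least $1-(\varepsilon\,\mathrm{OPT}+\lambda n)/\Delta$. For $k$ equally likely scenarios we may take $\Delta=1/k$. The choice $\varepsilon=\lambda=1/(6kn)$ then recovers, with randomization, the polynomial-time solvability proved in [13], though not with a better running time.

We have not tried to optimize the constants, and they are large. A simpler algorithm would be valuable in practice. In particular, we do not know whether a single regularized sample average problem achieves the bound of Theorem 4.4.

## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.
2. I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 43(5):2332–2373, 2015.
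3. G. Birkhoff. Rings of sets. *Duke Math. J.*, 3(3):443–454, 1937.
4. O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.
5. J. Briët, Z. Dvir, G. Hu, and S. Saraf. Lower bounds for approximate LDCs. In *ICALP*, 2014. arXiv:1402.6952.
6. E. Carlen. Trace inequalities and quantum entropy: An introductory course. *Contemp. Math.*, 529:73–140, 2010.
7. A. Carmel and R. Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.
8. M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *APPROX-RANDOM*, 2005.
9. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.
10. Y. Faenza, A. Foussoul, and C. He. Minimum cut representability of stable matching problems. arXiv:2504.04577, 2025.
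11. V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.
12. E. Hazan and S. Kale. Online submodular minimization. *J. Mach. Learn. Res.*, 13:2903–2922, 2012.
13. N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto. Submodular reassignment problem for reallocating agents to tasks with synergy effects. *Discrete Optim.*, 44:100631, 2022.
14. N. Kakimura and I. Schlotter. Parameterized complexity of submodular minimization under uncertainty. In *SWAT*, 2024. arXiv:2404.07516.
15. D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24(2):383–413, 1999.
16. I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.*, 69(3):395–420, 2004.
17. A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.*, 12(2):479–502, 2002.
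18. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4):1574–1609, 2009.
19. J. B. Orlin. Max flows in $O(nm)$ time, or better. In *STOC*, 2013.
20. S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
21. S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.
22. D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM*, 53(6):978–1012, 2006.
23. D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26(2):305–321, 1978.
24. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
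25. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
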